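# The $L2$ Norm Trick on Parameter Server Can Destroy Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Parameter Server keeps messages sparse by applying the $L2$ term to its current model, while workers send only stale gradients of the loss. This trick replaces stale information by fresh information and is regarded as harmless. We ask whether it is harmless when the problem, the learning rate and the order of arrivals are all held fixed.

Let $\beta$ be the smoothness of the loss and $\lambda$ the regularization weight. Whenever $\beta>\lambda$, we construct a periodic order of $M$ workers under which ordinary delayed gradient descent converges for every $\beta$-smooth convex loss and every learning rate up to $1/(\beta+\lambda)$. Under the same order, the trick diverges on a quadratic loss at every such rate above $O(1/M)$. A similar separation holds for independent random delays. The threshold $\beta=\lambda$ and the order $1/M$ are sharp. For a fixed delay $\tau$ and quadratic losses, in contrast, the trick preserves convergence, never increases the stationary loss, and slows convergence by a worst-case factor of exactly $(1+1/\tau)^\tau$.

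## I. Introduction

An implementation trick is usually justified by proving an upper bound for the modified algorithm that resembles the bound for the original one. Such bounds cover small learning rates and the worst timing of workers. A user who switches the trick on has a different concern: training already converges on a given system at a tuned learning rate, and it should keep converging.

This paper studies that question for the $L2$ norm trick of Parameter Server.

### A. Delayed SGD and Parameter Server

The goal is to minimize
$$c(w)=L(w)+\frac{\lambda}{2}\|w\|^2 .$$
At step $t$ the server receives a gradient computed at an older model $w_{\tau(t)}$. The *normal method* is
$$w_{t+1}=w_t-\eta\big(\nabla L(w_{\tau(t)})+\lambda w_{\tau(t)}\big).\tag{1}$$

Delayed SGD was analysed in [2], [3]. Tight rates in terms of the maximum delay appear in [4], [5]. Later work replaces the maximum delay by the number of workers [6], [7] or by a quantile of the delays [8], using modified updates or further assumptions.

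### B. Asynch-COMID and the $L2$ norm trick

The vector $\lambda w_{\tau(t)}$ is dense. The *trick* moves this term to the server:
$$w_{t+1}=w_t-\eta\big(\nabla L(w_{\tau(t)})+\lambda w_{t}\big).\tag{2}$$

Cheng, Li and Zhang [1] treat (2) as an application of asynchronous composite objective mirror descent (COMID [9]; see also [10]). Euclidean asynch-COMID with an $L2$ regularizer and rate $\eta'$ is exactly (2) with $\eta=\eta'/(1+\eta'\lambda)$, so our results apply to it too.

They prove a regret bound for a fixed delay, and remark that it extends to any $\tau(\cdot)$ which is a bijection up to finitely many exceptions. From this bound and from experiments, they conclude that the trick harms neither the speed of convergence nor the final output. Their bound contains a term proportional to $\eta\tau_{\max}T$, and it does not compare (1) with (2).

### C. Fresh terms in delayed recursions

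Update (2) is update (1) plus the correction $-\eta\lambda(w_t-w_{\tau(t)})$. This is delay compensation [11] with $\lambda I$ as the approximate Hessian.

Classical results suggest that such a term can only help. If the fresh term dominates the stale one, a contraction argument gives convergence under arbitrary delays [12], [13]. For a scalar recursion with a fixed delay, the exact stability region is known [14], [15], and so is the stationary variance in continuous time [16]. For distributed delays, the best stability condition in terms of the mean delay is given in [17].

It is easy to make (2) diverge with long delays. The issue is whether it can diverge where (1) is stable, and we know of no earlier result on this.

### D. Summary

Our contributions are the following.

1. For every $\beta>\lambda$, one periodic order of workers makes the normal method converge for all losses and all rates up to $1/(\beta+\lambda)$, while the trick diverges above rate $O(1/M)$ (Theorem 4). For least squares, $O(\log(\beta/\lambda))$ workers suffice when $\beta\ge2\lambda$.

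2. For every $\beta>\lambda$, the trick can also destroy convergence under independent, identically distributed delays (Theorem 6). Lemma 1 shows that both separations have the largest possible order and that neither occurs for $\beta\le\lambda$.

3. For a fixed delay and quadratic losses, we prove the claim of [1] about the final output and find the exact worst-case loss of speed (Theorem 8).

Section II contains the statements and proofs. Section III lists what remains open.

## II. Proof and analysis

### A. Notations, setting and assumptions

The loss $L:\mathbb R^d\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, and $\beta,\lambda>0$. We put $\Lambda=\beta+\lambda$ and always assume $0<\eta\le1/\Lambda$. Gradients are exact except in Theorem 8(b).

Let $w^*$ minimize $c$, and write
$$x_t=w_t-w^*,\qquad \mu=\eta\lambda,\qquad G(y)=\eta\nabla c(w^*+y).$$
Both methods have the form
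$$x_{t+1}=x_t-G(y)-\sigma(x_t-y),\qquad y=x_{\tau(t)},\tag{3}$$
with $\sigma=0$ for the normal method and $\sigma=\mu$ for the trick. We have $G(0)=0$, and
$$G\text{ and }G-\sigma I\text{ are }\kappa\text{-Lipschitz},\qquad I-G\text{ is }(1-\nu)\text{-Lipschitz},\tag{4}$$
with $\kappa=\eta\Lambda$ and $\nu=\mu$.

A quadratic loss splits into scalar *modes*, one for each eigenvalue $b\in[0,\beta]$ of its Hessian. For a mode we put
$$h=\eta b,\qquad a=1-\mu,\qquad \kappa=h+\mu .$$
Then (4) holds with $\nu=\kappa$. The normal method is $x_{t+1}=x_t-\kappa x_{\tau(t)}$, and the trick is $x_{t+1}=ax_t-hx_{\tau(t)}$.

In an *$M$-worker schedule*, all workers start with $w_0$, each pulls the new model immediately after its own push, and each pushes infinitely often. Every iterate after $w_0$ is then read exactly once, so $\tau(\cdot)$ belongs to the class mentioned in [1].

We describe these schedules as follows. The worker that pushed last holds the server's value $x$. The other workers occupy $M-1$ *seats* and hold values $y_j$. There are two moves.

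- In a *fresh step*, the last worker pushes again, so $x\leftarrow x-G(x)$ in both methods.
- In an *exchange* with seat $j$, the worker in that seat pushes and the previous worker takes the seat:
$$(x,y_j)\leftarrow\big(x-G(y_j)-\sigma(x-y_j),\ x\big).$$

Repeating a finite list of moves that uses every seat gives a *periodic* schedule. Its delays are bounded. The state $z=(x,y_1,\dots,y_{M-1})$ is measured by the largest norm of its components.

### B. Where the trick is safe

The first lemma limits any possible separation. Part (a) adapts the contraction argument of [12], [13], and part (b) uses the virtual iterates of [6], [18].

**Lemma 1.**

(a) If $\beta\le\lambda$, the trick converges under every $M$-worker schedule and every schedule with bounded delays.

(b) Both methods converge under every $M$-worker schedule if $\eta\Lambda M(1+\Lambda/\lambda)<1$. For quadratic losses, $2\eta\Lambda M<1$ suffices.

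(c) For quadratic losses and delays at most $\tau_{\max}$, the trick converges if $\eta\beta\tau_{\max}<1$.

*Proof.* (a) The map $H(y)=G(y)/\mu-y$ is $1$-Lipschitz, vanishes at $0$, and satisfies $\langle H(y),y\rangle\ge0$. With $H_t=H(x_{\tau(t)})$ we have $x_{t+1}=(1-\mu)x_t-\mu H_t$. Hence $\|x_t\|\le\|x_0\|$ and
$$\|x_{t+1}\|^2=(1-\mu)\|x_t\|^2+\mu\|H_t\|^2-\mu(1-\mu)\|x_t+H_t\|^2 .$$
Let $D=\limsup\|x_t\|$. Along any sequence of times with $\|x_{t+1}\|\to D$, this identity forces
$$\|x_t\|\to D,\qquad x_t+H_t\to0,\qquad x_{t+1}-x_t\to0 .$$
Repeating the argument backward, these limits hold throughout windows of any fixed length.

In a window of $M+1$ steps, or of $\tau_{\max}+1$ steps, some step reads an iterate from the same window. At these steps $x_{\tau(t)}-x_t\to0$, so $\|x_t\|\le\|x_t+H(x_t)\|\to0$. Thus $D=0$.

(b) Put $\hat x=x-\sum_j(G(y_j)-\sigma y_j)$. Both moves give $\hat x_{t+1}=\hat x_t-G(x_t)$. By (4),
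$$\|\hat x_{t+1}\|\le(1-\nu)\|\hat x_t\|+\kappa\|x_t-\hat x_t\|,\qquad \|x_t-\hat x_t\|\le\kappa M\max_j\|y_j\| .$$
Let $\delta=\kappa M(1+\kappa/\nu)$, taken mode by mode for a quadratic loss. By hypothesis $\delta<1$. The two inequalities give $\|x_t\|\le\|\hat x_0\|+\delta\max_{s\le t}\|x_s\|$, so the iterates are bounded. Since every worker keeps pushing, they also give $\limsup\|x_t\|\le\delta\limsup\|x_t\|$.

(c) In each mode, $x_{t+1}=(1-\kappa)x_t+h(x_t-x_{\tau(t)})$ and $|x_{s+1}-x_s|\le\kappa\max(|x_s|,|x_{\tau(s)}|)$. Therefore
$$|x_{t+1}|\le\big(1-\kappa+\kappa h\tau_{\max}\big)\max_{t-2\tau_{\max}\le s\le t}|x_s| ,$$
and the factor is less than one. ∎

### C. Harm under a periodic order of workers

The construction uses an exact cancellation. If the normal method alternates fresh gradients with gradients taken at a point $v$, it approaches a point $v'$ with $G(v')=-G(v)$. Late messages from $v$ and $v'$ then cancel, whatever the loss and the learning rate. Under the trick they do not cancel, and the rest of the schedule amplifies what is left.

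Take three banks $\mathsf S,\mathsf A,\mathsf B$ of $m$ seats each, numbered $0,\dots,m-1$, and a bank $\mathsf C$ of $n$ seats. Thus $M=3m+n+1$. We use three operations.

- A *forward* or *backward sweep* exchanges with the seats of a bank in increasing or decreasing order.
- A *reset* consists of $N$ fresh steps.
- To *clear* some banks, perform a reset followed by an exchange for each of their seats, and finish with one more reset.

For an integer $k\ge0$, one period is the following list.

1. Clear $\mathsf A,\mathsf B,\mathsf C$. Sweep $\mathsf S$ backward. Call the server's value $v$.
2. Sweep $\mathsf A$ forward, then $\mathsf C$ forward.
3. For each seat of $\mathsf C$, take one fresh step and then exchange with that seat. Call the server's final value $v'$.
4. Sweep $\mathsf B$ forward.
5. Clear $\mathsf S$. Sweep $\mathsf B$ backward, then $\mathsf A$ backward. Call the server's value $u$.
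6. Sweep $\mathsf S$ forward.
7. Repeat $k$ times: reset and sweep $\mathsf S$ forward. Then repeat $k$ times: reset and sweep $\mathsf S$ backward.
8. Clear $\mathsf A,\mathsf B,\mathsf C$.

Let $\mathcal P_N$ be the map that one period induces on states. Let $\mathcal P$ be the ideal map in which each reset sets $x=0$ exactly. Ideal clearing sets the server and the cleared seats to zero and changes nothing else.

**Lemma 2.** For the normal method, if $n\ge4m\kappa/\nu$, then $\|\mathcal P(z)\|\le\|z\|/3$.

*Proof.* Step 1 gives $\|v\|\le m\kappa\|z\|$. An exchange with a zero seat leaves $x$ unchanged, so step 2 puts $v$ in every seat of $\mathsf A$ and $\mathsf C$.

Step 3 gives $v'=\Theta^n(v)$, where $\Theta(x)=x-G(x)-G(v)$. Since $\Theta$ is $(1-\nu)$-Lipschitz,
$$\|G(v')+G(v)\|=\|\Theta^{n+1}(v)-\Theta^n(v)\|\le2\kappa e^{-\nu n}\|v\| .$$
Step 4 fills $\mathsf B$ with $v'$, so step 5 gives $u=-m(G(v')+G(v))$. Step 6 fills $\mathsf S$ with $u$.

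A forward sweep after a reset replaces $y_j$ by $-\sum_{i<j}G(y_i)$. Hence $k$ such sweeps multiply the largest norm in the bank by at most $\binom mk\kappa^k\le e^{m\kappa}$. The same holds for the backward sweeps. Using $m\kappa\le e^{m\kappa-1}$, we obtain
$$\|\mathcal P(z)\|\le2(m\kappa)^2e^{2m\kappa-\nu n}\|z\|\le2e^{-2}e^{4m\kappa-\nu n}\|z\|\le\|z\|/3 .\qquad∎$$

Fix $\theta$ with $1<\theta\le\beta/\lambda$. Let $K$ be the least positive integer with
$$\theta^{2K}\ge256K\beta/\lambda,\tag{5}$$
and set $k=K-1$. Write $v(z)$ for the value produced by the ideal step 1 from the state $z$.

**Lemma 3.** Consider the trick in a mode with $b\ge\theta\lambda$ and $mh\ge2\theta K$. For every $n$, we have $|v(\mathcal Pz)|\ge2|v(z)|$.

*Proof.* Let $\mathbf p=(1,a,\dots,a^{m-1})^\top$. Let $T_{ji}=ha^{j-1-i}$ for $i<j$, and $T_{ji}=0$ otherwise. An exchange is $(x,y_j)\leftarrow(ax-hy_j,x)$, which gives three rules.

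- A forward sweep of a zero bank writes $x\mathbf p$ into it and leaves $a^mx$ at the server.
- A backward sweep of a bank $y$ leaves $a^mx-h\,\mathbf p^\top y$ at the server.
- After a reset, a forward sweep replaces $y$ by $-Ty$, and a backward sweep replaces it by $-T^\top y$.

Put $\Gamma_l=h\|T^l\mathbf p\|_2^2$. After step 2, bank $\mathsf A$ holds $v\mathbf p$, while the server and the seats of $\mathsf C$ have modulus at most $a^m|v|$. Each pair of moves in step 3 gives $x\leftarrow a(1-\kappa)x-hy_j$, and $a(1-\kappa)+h\le1$. Therefore $|v'|\le a^m|v|$.

Step 4 writes $v'\mathbf p$ into $\mathsf B$, and step 5 gives $u=-\Gamma_0(v+a^mv')$. Steps 6 and 7 leave $u\,(T^\top)^kT^k\mathbf p$ in $\mathsf S$. Thus
$$|v(\mathcal Pz)|=\Gamma_k|u|\ge\Gamma_0\Gamma_k(1-a^{2m})\,|v(z)| .\tag{6}$$

We now bound $\Gamma_l$ for $l\le k$. By induction, $(T^l\mathbf p)_j=h^l\binom jl a^{j-l}$. Put $q=h/\theta$, so that $\mu\le q<1$. Then
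$$(T^l\mathbf p)_j\ge\theta^lP_j/q,\qquad P_j=\binom jl q^{l+1}(1-q)^{j-l}.$$
Here $P_j$ is the probability that the $(l+1)$-th success in Bernoulli$(q)$ trials occurs at trial $j+1$. That trial number has mean $(l+1)/q$.

By Markov's inequality, the indices with $j+1\le2(l+1)/q$ carry mass at least $1/2$. They all satisfy $j<m$, because $mq\ge2K$. Cauchy–Schwarz gives $\sum_{j<m}P_j^2\ge q/(8(l+1))$, and hence
$$\Gamma_l\ge\frac{\theta^{2l+1}}{8(l+1)} .$$

Finally, $m\mu=mh\lambda/b\ge2\lambda/\beta$, so $1-a^{2m}\ge1-e^{-4\lambda/\beta}\ge\lambda/(2\beta)$. The factor in (6) is therefore at least $\theta^{2K}\lambda/(128K\beta)$, which is at least $2$ by (5). ∎

The main theorem follows by making the resets long enough.

**Theorem 4.** Let $1<\theta\le\beta/\lambda$, let $K$ be given by (5), and let $m\ge1$. There is a periodic schedule with $M=7m+1$ workers such that, for every $\eta\in(0,1/\Lambda]$:

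(a) The normal method converges for every quadratic loss and every starting point.

(b) The iterates of the trick are unbounded for every quadratic loss that has a mode with $b\ge\theta\lambda$, $\eta b\ge2\theta K/m$ and nonzero initial error.

There is also such a schedule with $M=(3+4\lceil\Lambda/\lambda\rceil)m+1$ workers for which (a) holds for every convex $\beta$-smooth loss in every dimension.

*Proof.* Take $n=4m$ in the first case and apply Lemma 2 to each mode. Take $n=4m\lceil\Lambda/\lambda\rceil$ in the second case.

Define $\eta_0$ by $\eta_0\Lambda M(1+\Lambda/\lambda)=1$. For $\eta<\eta_0$, part (a) follows from Lemma 1(b) and the hypothesis of (b) cannot hold. So assume $\eta\ge\eta_0$.

Let $\ell$ be the number of operations in a period, counting each reset once and each other move once. Every operation fixes $0$ and is $2$-Lipschitz. A real reset differs from an ideal one by at most $(1-\eta_0\lambda)^N\|z\|$. Replacing the resets one at a time gives
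$$\|\mathcal P_N(z)-\mathcal P(z)\|\le\varepsilon\|z\|,\qquad\varepsilon=\ell2^\ell(1-\eta_0\lambda)^N .$$
Put $Q=2^\ell+m$ and choose $N$ so that $\varepsilon\le1/(2mQ)\le1/6$. This choice depends on neither $\eta$ nor the loss.

For the normal method, Lemma 2 gives $\|\mathcal P_N(z)\|\le\|z\|/2$. Within a period the norm grows by at most $2^\ell$. This proves (a).

For the trick, $v(\cdot)$ is linear and $|v(z)|\le m\|z\|$. Also $\|\mathcal Pz\|\le2^\ell|v(z)|$, since the ideal steps 2–8 depend on $z$ only through $v(z)$. Suppose that $\|z\|\le Q|v(z)|$. By Lemma 3,
$$|v(\mathcal P_Nz)|\ge(2-m\varepsilon Q)|v(z)|\ge\tfrac32|v(z)| ,$$
and therefore
$$\|\mathcal P_Nz\|\le(2^\ell+\tfrac12)|v(z)|\le Q|v(\mathcal P_Nz)| .$$
So the supposition persists from period to period. It holds initially, because every seat contains $x_0$ and $|v(z_0)|\ge h|x_0|\ge\|z_0\|/m$. Hence $|v|$ grows geometrically. The seats contain past iterates, so the iterates are unbounded. ∎

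For fixed $\beta>\lambda$, Theorem 4 and Lemma 1(b) show that the trick can shrink the interval of convergent learning rates by a factor of order $M$, and by no more.

For least squares with $\beta\ge2\lambda$, take $\theta=2$. Harm then occurs once $\eta\beta M$ exceeds a constant times $\log(\beta/\lambda)$, and it is impossible when $\eta\Lambda M<1/2$. A very small regularizer is thus enough. For $\lambda/\beta=10^{-6}$, (5) gives $K=16$, and $m=65$, that is 456 workers, makes the trick diverge at $\eta=1/\Lambda$.

The theorem also bears on twice continuously differentiable losses, such as the logistic loss. The derivative of the period map at $w^*$ is the period map of the quadratic approximation. If $\nabla^2L(w^*)$ has an eigenvalue as in (b), the second schedule makes $w^*$ linearly unstable for the trick and globally attracting for the normal method.

### D. Harm under independent random delays

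We now remove the coordination between steps. Let $\tau(t)=\max(t-d_t,0)$, where the $d_t$ are independent and identically distributed. We first build their law.

**Lemma 5.** Let $I\subset(-1,0)$ be compact. There is a random variable $D\in[0,1]$ whose transform $\phi(s)=\mathbb Ee^{-sD}$ has two properties.

(i) For some $c_0\in(0,1]$, we have $|\phi(i\omega)+iy|\ge c_0$ for all $\omega,y\ge0$.

(ii) There are a closed disc $\Delta\subset\{\operatorname{Re}s>0\}$ and $\rho>0$ such that every function analytic near $\Delta$ and within $\rho$ of $\phi$ on $\Delta$ takes every value of $I$ in $\Delta$.

*Proof.* The map $s\mapsto-1/(1+s)$ sends the right half-plane onto the open disc with diameter $[-1,0]$. Choose an integer $J$ large and $\varepsilon>0$ small so that, for every $|\zeta|\le1$, the image of the right half-plane under
$$F_\zeta(s)=\frac1{1+\varepsilon}\Big(\varepsilon\zeta-\frac{1-1/J}{1+s}\Big)$$
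contains $I$. The law will be a mixture of two components.

*First component.* Consider the probability density $f(u)=Q^{-1}\sum_{l=Q+1}^{2Q}2^{-l}e^{-2^{-l}u}$ on $u>0$. Its Fourier transform is
$$\hat f(\omega)=\frac1Q\sum_{l=Q+1}^{2Q}\frac1{1+i2^l\omega}.$$
Thus $\hat f(0)=1$, $0\le\operatorname{Re}\hat f\le1$ and $|\operatorname{Im}\hat f|\le4/Q$. Also $|\hat f(\omega)|\le2^{-Q}$ for $|\omega|\ge1/2$.

Let $\mathcal O$ be the set of odd integers in $[1,J)$. Take the compound Poisson law with jump intensity
$$\Pi(u)=2\pi f(u)\sum_{j\in\mathcal O}(1-\sin ju).$$
Its transform is $\phi_1(s)=\exp\int_0^\infty(e^{-su}-1)\Pi(u)\,du$. So $|\phi_1(i\omega)|\ge\exp(-2\int\Pi)$, and an argument of $\phi_1(i\omega)$ is
$$2\pi|\mathcal O|\operatorname{Im}\hat f(\omega)+\pi\sum_{j\in\mathcal O}\operatorname{Re}\big(\hat f(\omega-j)-\hat f(\omega+j)\big).$$
Fix $Q$ large. This argument then lies in $[-\pi/4,5\pi/4]$ for all $\omega\ge0$. At integers $0\le j<J$, it is within $\pi/4$ of $\pi$ for odd $j$ and within $\pi/4$ of $0$ for even $j$.

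Hence $\phi_1$ has property (i). Moreover, each such $j$ has a neighbourhood $U_j$, of radius less than $1/2$, on which $(-1)^j\operatorname{Re}\phi_1(i\omega)$ exceeds a positive constant.

*Second component.* The function
$$\delta e^{-\delta u}\sum_{|j|<J}(-1)^j(1-|j|/J)e^{iju},\qquad u>0,$$
is nonnegative, because the sum is a shifted Fejér kernel. Its transform is
$$\phi_2(s)=\sum_{|j|<J}(-1)^j\Big(1-\frac{|j|}J\Big)\frac{\delta}{\delta+s-ij}.$$

*The mixture.* Let $\phi=(\varepsilon\phi_1+\phi_2)/(\varepsilon+\phi_2(0))$, which is the transform of a probability law. As $\delta\to0$ we have $\phi_2(0)\to1$. On $U_j$ we have $(-1)^j\operatorname{Re}\phi_2(i\omega)\ge-O(\delta)$, so $|\operatorname{Re}\phi(i\omega)|$ is bounded below there. For $\omega\ge0$ outside all $U_j$, we have $\phi_2(i\omega)=O(\delta)$. Thus (i) holds for small $\delta$.

Next, $\phi(i+\delta s)\to F_{\phi_1(i)}(s)$ locally uniformly in the right half-plane. Choose a closed disc $\Delta_0$ there whose image under this Möbius map contains $I$ in its interior. For small $\delta$, Rouché's theorem gives (ii) with $\Delta=i+\delta\Delta_0$.

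Truncating the variable at a large level changes $\phi$ by an arbitrarily small amount, uniformly on $\operatorname{Re}s\ge0$. Both properties survive this truncation, and they survive rescaling to $[0,1]$. ∎

**Theorem 6.** Let $1<\theta\le\beta/\lambda$. There are constants $\kappa_0,C_0>0$ and a random variable $D\in[0,1]$ with the following properties. For any integer $\tau_{\max}\ge1$, let the delays be independent copies of $\lfloor\tau_{\max}D\rfloor$. Then, for every quadratic loss and every $\eta\le\kappa_0/\Lambda$:

(a) The normal method satisfies $\mathbb E\|x_t\|^2\to0$.

(b) The mean iterate of the trick is unbounded if some mode has $b\ge\theta\lambda$, $\eta b\ge C_0/\tau_{\max}$ and nonzero initial error.

*Proof.* Apply Lemma 5 with $I=[-1/\theta,-\lambda/\beta]$, and put $\kappa_0=c_0^2/64$. We work in one mode, with $x_t=x_0$ for $t<0$. Let $\chi(z)=\mathbb Ez^{-d_t}$. For $\operatorname{Re}s\ge0$,
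$$|\chi(e^{s/\tau_{\max}})-\phi(s)|\le|s|/\tau_{\max}.\tag{7}$$

(a) We claim that
$$|e^{i\omega}-1+\kappa\chi(e^{i\omega})|\ge\frac{c_0}8(\omega+\kappa),\qquad0\le\omega\le\pi .\tag{8}$$
By (i) and $|\phi|\le1$,
$$|i\omega+\kappa\phi(i\tau_{\max}\omega)|\ge\max(c_0\kappa,\ \omega-\kappa)\ge\frac{c_0}4(\omega+\kappa).$$
By (7), the left sides of these two displays differ by at most $\omega(\omega+\kappa)$. This proves (8) for $\omega\le c_0/8$. For larger $\omega$ we have $\kappa\le\omega/4$, and (8) follows from $|e^{i\omega}-1|\ge2\omega/\pi$.

The mean iterate obeys a linear recursion with characteristic polynomial $z^{\tau_{\max}}(z-1+\kappa\chi(z))$. For very small $\kappa>0$, one root is $1-\kappa+O(\kappa^2)$ and the others are near $0$. By (8), no root meets the unit circle for $0<\kappa\le\kappa_0$. So all roots stay inside it, and $\mathbb Ex_t\to0$. By Parseval's identity and (8), the impulse response $g$ of this recursion satisfies
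$$\sum_tg_t^2\le\frac{64}{\pi c_0^2\kappa}.$$

Let $\xi_t$ be $-\kappa x_{t-d_t}$ minus its conditional mean given $d_0,\dots,d_{t-1}$. These are martingale differences, and $x_t=\mathbb Ex_t+\sum_{s<t}g_{t-1-s}\xi_s$. Therefore
$$\mathbb Ex_t^2\le(\mathbb Ex_t)^2+\kappa^2\sum_{s<t}g_{t-1-s}^2\max_{s-\tau_{\max}\le r\le s}\mathbb Ex_r^2 .$$
Since $\kappa^2\sum_tg_t^2\le1/\pi$, the second moments are bounded. Their upper limit is at most $1/\pi$ times itself, so it is zero.

(b) The characteristic equation for the mean of the trick is $z-a+h\chi(z)=0$, that is,
$$\chi(z)+\frac{z-1}h=-\frac\lambda b\in I .$$
Put $z=e^{s/\tau_{\max}}$. By (7) and $h\le1$, the left side differs from $\phi(s)$ on $\Delta$ by $O(1/(h\tau_{\max}))$. For $h\tau_{\max}\ge C_0$ with $C_0$ large, (ii) gives a root $z_0$ with $|z_0|>1$.

For large $|z|$, the recursion gives
$$\sum_{t\ge0}(\mathbb Ex_t-x_0)z^{-t}=\frac{-\kappa x_0\,z}{(z-1)(z-a+h\chi(z))}.$$
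The right side has a pole at $z_0$. Hence $\limsup|\mathbb Ex_t|^{1/t}>1$. ∎

By Lemma 1(c), the order $1/\tau_{\max}$ cannot be lowered. By Lemma 1(a), the condition $\beta>\lambda$ cannot be dropped.

### E. Fixed delay

We finish with the schedule analysed in [1], namely $\tau(t)=\max(t-\tau,0)$ for an integer $\tau\ge1$. We use the following result of Kuruklis [15] without proof. The case $\tau=1$ is elementary.

**Lemma 7.** Let $a>0$ and $h\ge0$. All roots of $z^{\tau+1}-az^\tau+h$ lie in the open unit disc if and only if
$$a<1+1/\tau\qquad\text{and}\qquad a-1<h<U(a).$$
Here $U(a)=\sin\gamma/\sin\tau\gamma$, and $\gamma\in(0,\pi/(\tau+1))$ solves $a=\sin((\tau+1)\gamma)/\sin\tau\gamma$.

Since $u\cot u$ decreases on $(0,\pi)$, logarithmic differentiation shows that $U$ is nonincreasing. For $a=1$, the lemma gives the Levin–May condition $0<\kappa<2\sin(\pi/(4\tau+2))$ for the normal method [14].

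For a quadratic loss, let $\rho_{\rm normal}$ and $\rho_{\rm trick}$ be the largest moduli of the characteristic roots over all modes.

**Theorem 8.** Suppose that $\rho_{\rm normal}<1$.

(a) The trick converges, and
$$1-\rho_{\rm trick}\ge(1+1/\tau)^{-\tau}(1-\rho_{\rm normal}).$$
The constant is attained.

(b) Add to the gradients independent, identically distributed noise with mean zero and finite variance. Then $\lim_t\mathbb Ec(w_t)$ is no larger for the trick than for the normal method.

*Proof.* It suffices to treat one mode.

(a) Write $\rho=\rho_{\rm normal}$ and $E=(1+1/\tau)^\tau$. The derivative of $z^{\tau+1}-z^\tau+\kappa$ vanishes at $\tau/(\tau+1)$, so the Gauss–Lucas theorem gives $\rho\ge\tau/(\tau+1)$. The polynomial is nonnegative at $\rho$, so
$$\kappa\ge\rho^\tau(1-\rho)\ge(1-\rho)/E .$$

Take any $r$ with $1-(1-\rho)/E<r<1$, and rescale $z$ by $r$. Since $r>\rho$, Lemma 7 for the normal method gives $1/r<1+1/\tau$ and
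$$\frac h{r^{\tau+1}}\le\frac\kappa{r^{\tau+1}}<U(1/r)\le U(a/r).$$
Also
$$h+r^\tau(r-a)\ge r^\tau\big(\kappa-(1-r)\big)>0 .$$
Thus the pair $(a/r,\ h/r^{\tau+1})$ satisfies Lemma 7, and $\rho_{\rm trick}<r$. This proves the inequality.

For equality, take $L=0$ and $\mu=\tau^\tau/(\tau+1)^{\tau+1}$, so that $\rho_{\rm trick}=1-\mu$. With $z=\tau\zeta/(\tau+1)$, the polynomial of the normal method is proportional to
$$(\zeta-1)(\tau\zeta^\tau-\zeta^{\tau-1}-\dots-1).$$
It has no root with $|\zeta|>1$. Hence $1-\rho_{\rm normal}=1/(\tau+1)=E\mu$.

(b) Put $\alpha=1-\kappa$. Both methods have the form $x_{t+1}=ax_t-hx_{t-\tau}+\xi_t$ with $a=\alpha+h$, where now $h=\kappa$ for the normal method and $h=\kappa-\mu$ for the trick.

Normalize the noise to unit variance. The stationary autocovariances satisfy
$$R_{j+1}=aR_j-hR_{\tau-j},\qquad0\le j\le\tau,\tag{9}$$
and $R_0=(a^2+h^2)R_0-2ahR_\tau+1$. With $s_i=R_{\tau+1-i}/R_i$, these give
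$$\frac1{R_0}=1-\alpha^2-2h(\alpha-s_0),\qquad\alpha-s_0=a\Big(1-\frac{R_\tau}{R_0}\Big)\ge0 .\tag{10}$$
It is enough to show that $s_0$ is at least as large for the trick.

Let $i_0=\lceil\tau/2\rceil$. Equations (9) determine all their terms from $R_{i_0}$, working outward through
$$aR_{i-1}=R_i+hR_{\tau+1-i},\qquad R_{\tau+2-i}=aR_{\tau+1-i}-hR_{i-1}.$$
So $R_{i_0}\ne0$, and the solution of (9) is unique up to scale. In both methods, $s_{i_0}=1$ for odd $\tau$ and $s_{i_0}=\alpha$ for even $\tau$. As long as $1+hs_i>0$, the outward recursion reads $s_{i-1}=f_h(s_i)$, where
$$f_h(s)=\frac{a^2s}{1+hs}-h=\alpha^2s-\frac{h(1-\alpha s)^2}{1+hs}.$$
The first expression is increasing in $s$, and the second is nonincreasing in $h$.

For the normal method, write $\kappa=2\sin(\gamma/2)$ with $0<\gamma<\pi/(2\tau+1)$. Substitution in (9) shows that
$$R_j\propto\cos\Big(j\gamma+\frac{\pi-(2\tau+1)\gamma}4\Big),$$
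which is positive for $0\le j\le\tau$. Hence $1+\kappa s_i^{\rm normal}=R_{i-1}/R_i>0$ for $1\le i\le i_0$.

If $s_i^{\rm trick}\ge s_i^{\rm normal}$, then $1+hs>0$ for all $0\le h\le\kappa$ and all $s$ between these two values. The monotonicity of $f_h(s)$ then gives the same inequality at $i-1$. By induction $s_0^{\rm trick}\ge s_0^{\rm normal}$, and (10) yields $R_0^{\rm trick}\le R_0^{\rm normal}$.

The limiting excess loss is the same nonnegative combination of these variances in both methods. ∎

## III. Conclusion and future work

For quadratic losses and a fixed delay, moving the $L2$ term to the server costs less than a factor $e$ in speed and nothing in the final loss. For varying delays, it preserves convergence under every schedule and every $\eta\le1/\Lambda$ if and only if $\beta\le\lambda$. Otherwise it can shrink the interval of convergent learning rates by a factor proportional to the number of workers, or to the maximum delay when delays are independent.

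Our schedules and delay laws are constructed for the purpose, and we make no claim that they are typical of real clusters. It would be useful to find a checkable condition on a delay law that rules out harm. The factor $\log(\beta/\lambda)$ between Lemma 1(b) and Theorem 4 for least squares remains open. We also do not know whether the trick preserves convergence for each individual non-quadratic loss under a fixed delay.

## References

[1] D. Cheng, S. Li and Y. Zhang, "Asynchronous COMID: the theoretic basis for transmitted data sparsification tricks on Parameter Server," arXiv:1709.02091, 2017.

[2] J. Langford, A. Smola and M. Zinkevich, "Slow learners are fast," NIPS, 2009.

[3] A. Agarwal and J. Duchi, "Distributed delayed stochastic optimization," NIPS, 2011.

[4] Y. Arjevani, O. Shamir and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," ALT, 2020.

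[5] S. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," JMLR, 2020.

[6] K. Mishchenko, F. Bach, M. Even and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," NeurIPS, 2022.

[7] A. Koloskova, S. Stich and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[8] A. Attia, O. Gaash and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[9] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari, "Composite objective mirror descent," COLT, 2010.

[10] H. R. Feyzmahdavian, A. Aytekin and M. Johansson, "An asynchronous mini-batch algorithm for regularized stochastic optimization," IEEE Trans. Automatic Control, 2016.

[11] S. Zheng et al., "Asynchronous stochastic gradient descent with delay compensation," ICML, 2017.

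[12] D. Chazan and W. Miranker, "Chaotic relaxation," Linear Algebra Appl., 1969.

[13] D. Bertsekas and J. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[14] S. Levin and R. May, "A note on difference-delay equations," Theoretical Population Biology, 1976.

[15] S. Kuruklis, "The asymptotic stability of $x_{n+1}-ax_n+bx_{n-k}=0$," J. Math. Anal. Appl., 1994.

[16] U. Küchler and B. Mensch, "Langevin's stochastic differential equation extended by a time-delayed term," Stochastics and Stochastics Reports, 1992.

[17] S. Bernard and F. Crauste, "Optimal linear stability condition for scalar differential equations with distributed delay," Discrete Contin. Dyn. Syst. B, 2015.

[18] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," SIAM J. Optim., 2017.
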